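# The Price of Drifting Aggregation Weights: A Pathwise Tight Convergence Theorem for FedFG

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedFG averages client models with weights estimated from $S$ synthetic probes. Its convergence theorem charges for the total variation of these weights, so the bound can stay large even when the algorithm converges. We prove a stronger theorem for the unchanged algorithm. Total variation is replaced by a *denoised drift*, in which small oscillations and martingale fluctuations cost only quadratically. This quantity is optimal path by path: with one local step and a fixed number of clients, it determines the worst-case error for every deterministic weight sequence and every admissible step-size schedule, up to constants and the initialization term. We also lower the probe error floor from $1/S$ to $1/S^2$, which is tight. If benign predictions are stable under small parameter changes, the drift and probe floors disappear for every $S\ge1$. Apart from verification failures, FedFG then converges with linear speedup in the number of clients.

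## I. INTRODUCTION

Federated learning [2] trains a shared model by averaging updates computed on private data. Defenses against poisoning often weight this average by scores that are recomputed in every round. FedFG, introduced by Wang, Pan and Yao [1], is a recent example. Its server tests each uploaded classifier on synthetic probes, discards outliers, and weights the remaining clients by accuracy.

Changing the weights changes the objective. Let $F_w=\sum_i w_iF_i$ be a mixture of the benign losses. Let $\bar\alpha^r$ be the weights of round $r$, and $\bar\alpha_*^r$ their value with infinitely many probes. For $Q$ local steps of size $\eta_r$, put $h_r=\eta_rQ$ and $H=\sum_{r<R}h_r$. Theorem IV.1 of [1] bounds

$$\mathrm{Err}:=\frac1H\sum_{r<R}h_r\,\mathbb E\|\nabla F_{\bar\alpha_*^r}(\theta^r)\|^2$$

up to problem constants by

$$\frac{1+(\sigma^2/Q+\zeta^2)\sum_rh_r^2+\Delta_{0:R}+R\delta_f}{H}+\frac1S. \tag{1}$$

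Here $\sigma^2$ and $\zeta^2$ measure noise and heterogeneity, and $\delta_f$ bounds the probability that verification fails. The drift $\Delta_{0:R}$ bounds $\sum_r\mathbb E\sup_\theta|F_{\bar\alpha^{r+1}}(\theta)-F_{\bar\alpha^r}(\theta)|$.

This drift counts every fluctuation in full. Even when the population weights are constant, fresh probes typically make $\Delta_{0:R}$ of order $R/\sqrt S$. No step-size schedule then brings (1) below order $S^{-1/4}$, although we show that the true floor is of order $S^{-2}$.

We measure descent along a reference path that stays near the weights but moves less. The best reference path solves a total-variation denoising problem. Conversely, the dual solution of that problem can be turned into smooth losses on which FedFG incurs the corresponding error. Our contributions are as follows.

- We replace $\Delta_{0:R}$ by the denoised drift and lower the probe floor to $O(S^{-2})$ (Theorem IV.1). The local-update and summable-drift assumptions of [1] are not needed.
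- When benign predictions are stable, we obtain the rate $O(1/\sqrt{nQR}+R^{-2/3})$ for $n$ benign clients and any $S\ge1$, plus the cost of verification failures (Theorem IV.2).
- We prove a matching lower bound on the drift cost for each individual deterministic weight path (Theorem V.1). We also show that the floor $S^{-2}$ is attained (Proposition V.1).

Section II discusses earlier work. Section III describes the iteration and defines the denoised drift. Sections IV and V prove the upper and lower bounds, and Section VI concludes.

## II. RELATED WORK

We first review the closest guarantees and then credit the tools used in our proofs.

### A. Robust and Adaptively Weighted Aggregation

With fixed uniform weights, local SGD has rate $O(1/\sqrt{nQR}+R^{-2/3})$ [3], [4]. Its leading term matches the lower bound for $nQR$ stochastic gradients of one smooth objective [5]. Our treatment of local steps follows this literature. Without a verifier, Byzantine clients force an error floor under heterogeneity [6], for which tight results are given in [7], [8].

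Analyses of adaptive weights often compare them with one fixed vector, such as their time average [9] or the uniform weights [10]. The analysis in [1] follows the weights exactly. These correspond to the two extreme choices of reference path in our bound.

### B. Drifting Nonconvex Objectives

The criterion $\mathrm{Err}$ is a form of local regret [11]. Guan, Zhou and Liang [12] show that online gradient descent is optimal in the worst case over losses with a given variation budget. Such a result does not identify which sequences within the budget are hard. We know of no earlier bound that is tight for each weight path.

### C. Denoising and Ratio Estimation

Total-variation denoising is due to Rudin, Osher and Fatemi [13], and its one-dimensional optimality conditions are classical [14]. Moving comparators come from dynamic regret [15], and conditional variation comes from the theory of quasimartingales [16]. Building a hard function by Hermite interpolation along prescribed iterates follows Cartis, Gould and Toint [17].

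The $O(1/S)$ bias of a normalized estimator is standard [18], as is the quadratic effect of bias on SGD [19].

## III. PROPOSED METHOD

The algorithm is that of [1]. We propose a different way to measure its drift.

Let $\mathcal B$ be the set of $n\ge2$ benign clients, and let $\mathcal W$ be the probability simplex on $\mathcal B$. As in the analysis of [1], each $F_i$ is a fixed function of the public parameters $\theta$. The starting point $\theta^0$ and the step sizes are deterministic.

### A. Client Side: Local Update

Let $\mathcal F_r$ be the history before round $r$, and write $\mathbb E_r=\mathbb E[\,\cdot\mid\mathcal F_r]$. Benign client $i$ starts from $\theta_{i,0}=\theta^r$ and runs

$$\theta_{i,q+1}=\theta_{i,q}-\eta_rg_{i,q},\qquad 0\le q<Q,$$

where $g_{i,q}$ is a stochastic gradient of $F_i$ at $\theta_{i,q}$. It uploads $\theta_i^r=\theta_{i,Q}$. Its averaged noise is

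$$\xi_i^r=\frac1Q\sum_{q<Q}\big(g_{i,q}-\nabla F_i(\theta_{i,q})\big).$$

### B. Server Side: Verification and Aggregation

Let $\mathcal G_r\supseteq\mathcal F_r$ contain everything that precedes the probes of round $r$, including the local samples and all uploads. Given $\mathcal G_r$, the $S$ probes are i.i.d. Let $Y_{ik}\in\{0,1\}$ indicate that client $i$ classifies probe $k$ correctly. For $i\in\mathcal B$, set

$$\hat s_i=\frac1S\sum_kY_{ik},\qquad s_i=\mathbb E[\hat s_i\mid\mathcal G_r],\qquad \bar\alpha^r=\frac{\hat s}{\|\hat s\|_1},\qquad \bar\alpha_*^r=\frac{s}{\|s\|_1}.$$

A zero vector is normalized to the uniform vector $\mathbf u$.

Let $\mathcal E^r$ be the event that the filter retains exactly $\mathcal B$. On this event, $\theta^{r+1}=\sum_i\bar\alpha_i^r\theta_i^r$. Otherwise the update may be adversarial. The weights and $\mathcal E^r$ may depend on the local noise and on the same probes.

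### C. Denoised Drift

For a vector $w$ whose entries sum to zero, define

$$|w|_F=\sup_\theta|F_w(\theta)|,\qquad |w|_\nabla=\sup_\theta\|\nabla F_w(\theta)\|.$$

A *reference path* is a sequence $\beta^0,\dots,\beta^R\in\mathcal W$ in which $\beta^r$ is $\mathcal F_r$-measurable. Its martingale increments are $M^r=\beta^{r+1}-\mathbb E_r\beta^{r+1}$, and its cost in round $r$ is

$$\mathcal K_r(\beta)=\mathbb E\Big[h_r|\bar\alpha_*^r-\beta^r|_\nabla^2+|\mathbb E_r\beta^{r+1}-\beta^r|_F+\frac1L|M^r|_\nabla^2\Big],$$

where $L$ is the smoothness constant. The *denoised drift* is

$$\mathcal K=\inf_\beta\sum_{r<R}\mathcal K_r(\beta). \tag{2}$$

Only the predictable motion of the reference path is charged linearly. The server never computes this path.

## IV. CONVERGENCE ANALYSIS

Throughout, $0<h_r\le1/(2L)$, $v=\sigma^2/Q$, and $C$ denotes an absolute constant. The first four assumptions correspond to Assumptions IV.1–IV.3 and IV.5 of [1]. The fifth is needed only to bound the effect of the accuracy scores.

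**Assumption IV.1** (Smoothness and boundedness). Each $F_i$ is $L$-smooth, with $F_i\ge F^{\inf}$ and $\|\nabla F_i\|\le G$. We fix $D\ge\max_iF_i(\theta^0)-F^{\inf}$.

**Assumption IV.2** (Stochastic gradients). The stochastic gradients use fresh independent samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption IV.3** (Heterogeneity). For all $\theta$, $\frac1n\sum_i\|\nabla F_i(\theta)-\nabla F_{\mathbf u}(\theta)\|^2\le\zeta^2$.

**Assumption IV.4** (Verification). Write $\delta_r=\mathbb P(\neg\mathcal E^r)$. Whenever $\delta_r>0$, we have $\mathbb E[\|\theta^{r+1}-\theta^r\|^2\mid\neg\mathcal E^r]\le G_{\max}^2$.

**Assumption IV.5** (Mean accuracy). In every round, $\frac1n\sum_is_i\ge s_0>0$.

Assumptions IV.1 and IV.3 imply, for $w$ with zero sum,

$$|w|_\nabla\le\min\{G\|w\|_1,\ \sqrt n\,\zeta\|w\|_2\}. \tag{3}$$

Put $\xi^r=\sum_i\bar\alpha_i^r\xi_i^r$. The noise and probe errors of round $r$ are

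$$N_r=\mathbb E\|\mathbb E_r\xi^r\|^2+Lh_r\mathbb E\|\xi^r\|^2+\mathbf 1_{Q>1}L^2h_r^2n(\zeta^2+v),$$

$$P_r=\mathbb E\big|\mathbb E[\bar\alpha^r\mid\mathcal G_r]-\bar\alpha_*^r\big|_\nabla^2+Lh_r\mathbb E|\bar\alpha^r-\bar\alpha_*^r|_\nabla^2.$$

We always have $\mathbb E_r\|\xi^r\|^2\le nv$. The first term of $N_r$ is the bias caused by weights that react to the current noise. If the weights and the local samples are independent given $\mathcal F_r$, this term vanishes and $\mathbb E\|\xi^r\|^2\le v\,\mathbb E\|\bar\alpha^r\|_2^2$.

We begin with three lemmas.

**Lemma IV.1** (Weight perturbation). Under Assumption IV.5,

$$\mathbb E\big[\|\bar\alpha^r-\bar\alpha_*^r\|_1^2\mid\mathcal G_r\big]\le\frac4{s_0S},\qquad \big\|\mathbb E[\bar\alpha^r\mid\mathcal G_r]-\bar\alpha_*^r\big\|_1\le\frac2{s_0S}.$$

*Proof.* Condition on $\mathcal G_r$. Put $T=\|s\|_1\ge ns_0$ and $\epsilon=1-\|\hat s\|_1/T$. Then, even when $\hat s=0$,

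$$\bar\alpha^r-\bar\alpha_*^r=(\hat s-s)/T+\epsilon\bar\alpha^r.$$

We have $|\epsilon|\le\|\hat s-s\|_1/T$ and $\mathbb E\|\hat s-s\|_1^2\le nT/S$. Each term on the right therefore has mean squared $\ell_1$ norm at most $1/(s_0S)$. This proves the first claim.

Since $\mathbb E\hat s=s$ and $\mathbb E\epsilon=0$, the bias equals $\mathbb E[\epsilon(\bar\alpha^r-\bar\alpha_*^r)]$. Cauchy–Schwarz gives the second claim. ∎

**Lemma IV.2** (Comparison with total variation). Suppose Assumption IV.1 holds and $\mathbb E\|\bar\alpha^r-\bar\alpha_*^r\|_1^2\le C_\alpha/S$, as assumed in [1]. Then

$$\mathcal K\le41\Delta_{0:R}+2HG^2C_\alpha/S+6G^2/L.$$

*Proof.* If $w$ is a difference of two probability vectors, then $F_w$ is $2L$-smooth. A gradient step of size $1/(2L)$ lowers it by at least $\|\nabla F_w\|^2/(4L)$. Hence

$$|w|_\nabla^2\le8L|w|_F. \tag{4}$$

Take $\beta^0=\mathbb E_0\bar\alpha^0$ and $\beta^{r+1}=\bar\alpha^r$. Round $0$ costs at most $6G^2/L$. For $r\ge1$, let $w=\bar\alpha^r-\bar\alpha^{r-1}$. By (3), (4) and Jensen's inequality, the three terms of $\mathcal K_r(\beta)$ are at most

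$$2h_rG^2C_\alpha/S+8\mathbb E|w|_F,\qquad \mathbb E|w|_F,\qquad 32\mathbb E|w|_F,$$

respectively. Summing over $r$ proves the claim. ∎

**Lemma IV.3** (One-step descent). Suppose Assumptions IV.1–IV.4 hold. For any reference path, with $\Gamma=\nabla F_{\beta^r}(\theta^r)$,

$$\begin{aligned}\mathbb E\big[F_{\beta^{r+1}}(\theta^{r+1})-F_{\beta^r}(\theta^r)\big]\le{}&-\frac{h_r}8\mathbb E\|\Gamma\|^2+C\mathcal K_r(\beta)+Ch_r(N_r+P_r)\\&+C\delta_r\big(h_r(G^2+nv)+GG_{\max}\big).\end{aligned}$$

*Proof.* We drop the round index where it is clear. The losses are Lipschitz and the iterates are integrable, so all loss values below are integrable.

*Local steps.* Let $\xi_i^*$ be the largest norm of a partial sum in the definition of $\xi_i$, including the factor $1/Q$. Doob's inequality gives $\mathbb E_r(\xi_i^*)^2\le4v$. The quantity $m_q=\max_{k\le q}\|\theta_{i,k}-\theta^r\|$ satisfies

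$$m_q\le\eta q\|\nabla F_i(\theta^r)\|+Lh\,m_q+h\xi_i^*.$$

Thus $m_q\le2\eta q\|\nabla F_i(\theta^r)\|+2h\xi_i^*$. Write

$$(\theta^r-\theta_i^r)/h=\nabla F_i(\theta^r)+\xi_i+e_i.$$

Then $\|e_i\|\le\frac LQ\sum_{q<Q}m_q\le Lh(\|\nabla F_i(\theta^r)\|+2\xi_i^*)$. By (3), $\|\nabla F_i(\theta^r)\|\le\|\Gamma\|+\sqrt{2n}\,\zeta$. We can therefore split $\sum_i\bar\alpha_ie_i=e'+e''$ so that

$$\|e'\|\le\tfrac12\|\Gamma\|,\qquad \|e''\|\le Lh\big(\sqrt{2n}\,\zeta+2\max_i\xi_i^*\big).$$

In particular, $\mathbb E_r\|e''\|^2\le32L^2h^2n(\zeta^2+v)$. When $Q=1$, we take $e'=e''=0$.

On $\mathcal E$, the update is $-h(\Gamma+e'+\rho)$, where

$$\rho=\nabla F_{\bar\alpha-\beta}(\theta^r)+\xi+e''.$$

*Size of the perturbation.* We have

$$\mathbb E_r[\rho\mathbf 1_{\mathcal E}]=\nabla F_{\mathbb E_r\bar\alpha-\beta}(\theta^r)+\mathbb E_r\xi+\mathbb E_r[e''\mathbf 1_{\mathcal E}]-\mathbb E_r\big[(\nabla F_{\bar\alpha-\beta}(\theta^r)+\xi)\mathbf 1_{\neg\mathcal E}\big].$$

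By Cauchy–Schwarz, the last term has squared norm at most $\mathbb P(\neg\mathcal E\mid\mathcal F_r)(8G^2+2nv)$. For the first term, use

$$\mathbb E_r\bar\alpha-\beta=\mathbb E_r\big[(\mathbb E[\bar\alpha\mid\mathcal G_r]-\bar\alpha_*)+(\bar\alpha_*-\beta)\big]$$

and Jensen's inequality. Splitting $\bar\alpha-\beta$ at $\bar\alpha_*$ also bounds $\mathbb E\|\rho\|^2$. Together these give

$$\mathbb E\|\mathbb E_r[\rho\mathbf 1_{\mathcal E}]\|^2+Lh\,\mathbb E\|\rho\|^2\le C\big(\mathbb E|\bar\alpha_*-\beta|_\nabla^2+N_r+P_r+\delta_r(G^2+nv)\big). \tag{5}$$

*Descent for fixed reference weights.* On $\mathcal E$, smoothness and $Lh\le1/2$ give

$$\begin{aligned}F_\beta(\theta^{r+1})-F_\beta(\theta^r)&\le-h\langle\Gamma,\Gamma+e'\rangle+\tfrac h2\|\Gamma+e'\|^2-h\langle\Gamma,\rho\rangle+Lh^2\|\rho\|^2\\&\le-\tfrac{3h}8\|\Gamma\|^2-h\langle\Gamma,\rho\rangle+Lh^2\|\rho\|^2.\end{aligned}$$

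On $\neg\mathcal E$, the increase is at most $G\|\theta^{r+1}-\theta^r\|$. The vector $\Gamma$ is $\mathcal F_r$-measurable and has norm at most $G$. By Young's inequality, the expected increase is therefore at most

$$-\tfrac h4\mathbb E\|\Gamma\|^2+2h\,\mathbb E\|\mathbb E_r[\rho\mathbf 1_{\mathcal E}]\|^2+Lh^2\mathbb E\|\rho\|^2+\delta_r(hG^2+GG_{\max}). \tag{6}$$

*Change of reference weights.* The predictable increment adds at most $\mathbb E|\mathbb E_r\beta^{r+1}-\beta^r|_F$. Since $\mathbb E_rF_M(\theta^r)=0$, the martingale increment adds

$$\mathbb EF_M(\theta^{r+1})\le\mathbb E\big[|M|_\nabla\|\theta^{r+1}-\theta^r\|\big].$$

On $\mathcal E$, the step has norm at most $h(\frac32\|\Gamma\|+\|\rho\|)$. On $\neg\mathcal E$, use $|M|_\nabla\le2G$. Young's inequality bounds the last display by

$$\tfrac h8\mathbb E\|\Gamma\|^2+Lh^2\mathbb E\|\rho\|^2+\tfrac3L\mathbb E|M|_\nabla^2+2\delta_rGG_{\max}.$$

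Add both contributions to (6) and apply (5). ∎

These lemmas yield the main upper bound.

**Theorem IV.1** (Convergence of FedFG). Let $\mathcal V=\sum_{r<R}\delta_r\big(h_r(G^2+nv)+GG_{\max}\big)$. Under Assumptions IV.1–IV.4,

$$\mathrm{Err}\le\frac CH\Big(\underbrace{D}_{\text{initialization}}+\underbrace{\sum_rh_rN_r}_{\text{noise}}+\underbrace{\mathcal K}_{\text{drift}}+\underbrace{\mathcal V}_{\text{verification}}+\underbrace{\sum_rh_rP_r}_{\text{probes}}\Big). \tag{7}$$

If Assumption IV.5 also holds, then

$$P_r\le4G^2\Big(\frac1{s_0^2S^2}+\frac{Lh_r}{s_0S}\Big). \tag{8}$$

*Proof.* Sum Lemma IV.3 over $r$. The left side telescopes and is at least $-D$. This bounds $\sum_rh_r\mathbb E\|\nabla F_{\beta^r}(\theta^r)\|^2$. Next use

$$\|\nabla F_{\bar\alpha_*^r}(\theta^r)\|^2\le2\|\nabla F_{\beta^r}(\theta^r)\|^2+2|\bar\alpha_*^r-\beta^r|_\nabla^2$$

and take the infimum over $\beta$ to obtain (7). Lemma IV.1 and (3) give (8). ∎

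**Remark IV.1** (Relation to the earlier theorem). Under the probe assumption of [1], Jensen's inequality gives $P_r\le2G^2C_\alpha/S$. By Lemma IV.2, the drift and probe terms of (7) are thus always within problem constants of (1). When $\mathbb E_r\xi^r=0$, all of (1) follows.

Noise-dependent bias is excluded in [1] by its Assumption IV.4. That assumption postulates that, on $\mathcal E^r$, the update has conditional mean within $O(h_r^2\zeta)$ of $-h_r\nabla F_{\bar\alpha^r}(\theta^r)$. We keep the bias explicit and bound it in Theorem IV.2.

**Remark IV.2** (Size of the gain). Table I takes $h_r=h$ and bounded differences $F_i-F_j$, and suppresses problem constants.

*TABLE I. Drift terms for three kinds of weight process, with exact scores.*

| Weights | $\Delta_{0:R}/H$ can be | $\mathcal K/H$ is at most |
|---|---|---|
| Within $w$ of a fixed vector | $w/h$ | $w^2$ |
| Martingale with steps $R^{-1/2}$ | $1/(h\sqrt R)$ | $1/(hR)$ |
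| Deterministic, bounded $q$-variation, $q\ge1$ | $1/(hR^{1/q})$ | $(hR)^{-2/(q+1)}$ |

For the first row, take $\beta$ constant. For the second, take $\beta^0=\mathbb E_0\bar\alpha_*^0$ and $\beta^{r+1}=\bar\alpha_*^r$, and use orthogonality of the increments.

For the third, reset $\beta^r$ to $\bar\alpha_*^r$ whenever their distance would exceed $w$. The $q$-th powers of the jumps have bounded sum, so the jumps themselves sum to $O(w^{1-q})$. Hence $\mathcal K=O(w^2H+w^{1-q})$, and we choose $w=H^{-1/(q+1)}$.

So far the scores have been arbitrary. In FedFG, however, all benign clients start from the same model and face the same probes. The following condition lets us use this structure.

**Assumption IV.6** (Stable predictions). For benign $i,j$,

$$\mathbb P(Y_{i1}\ne Y_{j1}\mid\mathcal G_r)\le\lambda\|\theta_i^r-\theta_j^r\|.$$

This holds if the classification margin is Lipschitz in $\theta$ and lies in $[-t,t]$ with probability $O(t)$, uniformly over the uploaded models.

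**Theorem IV.2** (No drift or probe floor). Suppose Assumptions IV.1–IV.6 hold and the gradient noise has uniformly bounded third moment. Take

$$h_r=h=\min\big\{1/(2L),\ \sqrt{nD/(LvR)},\ R^{-1/3}\big\}.$$

Then, for every $S\ge1$,

$$\mathrm{Err}\le C\sqrt{\frac{LD\sigma^2}{nQR}}+\frac{C'}{R^{2/3}}+\frac{C\mathcal V}H,$$

where $C'$ depends on the problem constants but not on $S$, $Q$ or $R$.

*Proof.* Put $\Xi=\max_i\|\xi_i^r\|$ and $\Omega=\max_{i,j}\|\theta_i^r-\theta_j^r\|$. Both are $\mathcal G_r$-measurable. Also $\Omega\le2h(G+\Xi)$ and $\mathbb E_r\Xi^3\le C'$.

*Distance from uniform weights.* Since $|s_i-s_j|\le\lambda\Omega$, we have $\|\bar\alpha_*^r-\mathbf u\|_1\le\lambda\Omega/s_0$.

For the empirical weights, condition on $\mathcal G_r$. Let $T_k=\sum_iY_{ik}$ and $A_k=\sum_i|Y_{ik}-T_k/n|$. Then $\mathbb EA_k\le n\lambda\Omega$, and $A_k>0$ implies $T_k\ge1$. Hence

$$\|\bar\alpha^r-\mathbf u\|_1\le\sum_k\frac{A_k}{1+\sum_{l\ne k}\mathbf 1_{T_l\ge1}}.$$

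Each numerator is independent of its denominator. The sum in the denominator is binomial with $S-1$ trials and success probability $p\ge s_0$. The reciprocal of the denominator therefore has mean $(1-(1-p)^S)/(Sp)\le1/(Ss_0)$. It follows that

$$\mathbb E\big[\|\bar\alpha^r-\mathbf u\|_1\mid\mathcal G_r\big]\le n\lambda\Omega/s_0. \tag{9}$$

*Drift and probes.* The reference path $\beta^r\equiv\mathbf u$ gives $\mathcal K\le C'h^2H$. By (3) and (9), the first term of $P_r$ is at most $C'h^2$. So is the second, because $\|\bar\alpha^r-\bar\alpha_*^r\|_1^2\le2\|\bar\alpha^r-\bar\alpha_*^r\|_1$.

*Noise.* Write $\xi^r=\frac1n\sum_i\xi_i^r+\xi'$. The first part has conditional mean zero and second moment at most $v/n$. The second satisfies $\|\xi'\|\le\|\bar\alpha^r-\mathbf u\|_1\Xi$. By (9),

$$\mathbb E_r\|\xi'\|\le C'\mathbb E_r[\Omega\Xi]\le C'h,\qquad \mathbb E_r\|\xi'\|^2\le C'\mathbb E_r[\Omega\Xi^2]\le C'h.$$

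Thus $N_r\le2Lhv/n+C'h^2$, and (7) gives

$$\mathrm{Err}\le C\Big(\frac D{hR}+\frac{Lhv}n+\frac{\mathcal V}H\Big)+C'h^2.$$

Substituting $h$ completes the proof. ∎

Under these hypotheses, the weights can still move by order $h$ in every round. The term $\Delta_{0:R}/H$ in (1) then does not tend to zero.

## V. TIGHTNESS ANALYSIS

We now show that the drift and probe terms cannot be improved for this iteration. Throughout the section, $Q=1$, gradients are exact, verification always succeeds, and $\theta^0=0$.

### A. Tightness for Every Weight Path

The construction uses two coordinates. The first is pushed back and forth by the weights. The second acts as a clock that changes the slope seen by the first. The main difficulty is to keep the loss bounded below for an arbitrarily long run. The optimality conditions of the denoising problem provide this bound.

**Lemma V.1** (Realizing the denoising energy). Let $X=154$. There is an absolute constant $A\ge X$ with the following property. For any $a_0,\dots,a_{R-1}\in[0,1]$ and $\tau_0,\dots,\tau_{R-1}\in(0,1/X]$, there are $A$-smooth, $A$-Lipschitz functions $f,g:\mathbb R^2\to\mathbb R$ with

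$$f(0)=g(0)=0,\qquad f\ge-A,\qquad |g|\le A,$$

such that the iterates $\theta^0=0$, $\theta^{r+1}=\theta^r-\tau_r\nabla(f+a_rg)(\theta^r)$ satisfy

$$\sum_{r<R}\tau_r\|\nabla(f+a_rg)(\theta^r)\|^2\ge\min_{b\in\mathbb R^R}\Big\{\sum_{r<R}\tau_r(a_r-b_r)^2+\sum_{r=1}^{R-1}|b_r-b_{r-1}|\Big\}. \tag{10}$$

*Proof.*

*Denoising.* Let $b$ minimize

$$\frac12\sum_{r<R}\tau_r(a_r-b_r)^2+X\sum_{r=1}^{R-1}|j_r|,\qquad j_r=b_r-b_{r-1}.$$

Clipping shows that $b_r\in[0,1]$. Put $b_R=b_{R-1}$ and $j_0=j_R=0$. The subgradient conditions give numbers $y_r$, with $y_0=y_R=0$, such that

$$y_{r+1}=y_r+\tau_r(b_r-a_r),\qquad |y_r|\le X,\qquad y_rj_r=X|j_r|. \tag{11}$$

Let $t_r=\sum_{s<r}\tau_s$. Since $|y_r-y_s|\le|t_r-t_s|$, jumps of opposite sign are at least $2X$ apart in time. In any time window of length one, $b$ is therefore monotone, and its jumps have total size at most one.

Suppose first that $b$ is constant. Set $B\equiv b_0$ and $W\equiv0$. The iterates for $f_0=-b_0x$ and $g_0=x$ are $(y_r,0)$. They satisfy (10) and $f_0\ge-X$, so we may pass directly to the truncation step. From now on, assume that $b$ is not constant.

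*The clock.* Define $u_r>0$ by

$$u_r^2=2\sum_k|j_k|e^{-|t_r-t_k|/2}.$$

The window bound gives $u_r^2\le11$. Both $u_{r+1}/u_r$ and its reciprocal are at most $e^{\tau_r/4}$, so both lie within $\tau_r$ of one.

Put $U_r=\sum_{s<r}\tau_su_s^2$ and $V_r=\sum_{k\le r}|j_k|$. By comparison with an integral, $\sum_{s<r}\tau_se^{-|t_s-t_k|/2}$ is at most $7$ for all $k$. For $k>r$, it is at most $2e^{-(t_k-t_r)/2}$. Applying the window bound to the indices $k>r$ gives

$$U_r\le14(V_r+1). \tag{12}$$

*Smoothing.* Starting from $\tilde b_0=B_0=b_0$, define

$$\tilde b_{r+1}=\tilde b_r+\tau_rq_r,\quad q_r=b_r-\tilde b_r,\qquad B_{r+1}=B_r+\tau_rp_r,\quad p_r=\tilde b_r-B_r.$$

Both $\tilde b_r$ and $B_r$ stay in $[0,1]$. Moreover,

$$q_{r+1}=(1-\tau_r)q_r+j_{r+1},\qquad p_{r+1}=(1-\tau_r)p_r+\tau_rq_r.$$

Thus $|p_{r+1}|+2|q_{r+1}|\le e^{-\tau_r/2}(|p_r|+2|q_r|)+2|j_{r+1}|$. Unrolling this recursion yields

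$$|p_r|+2|q_r|\le u_r^2. \tag{13}$$

*The intended trajectory.* Set $x_0=z_0=0$ and

$$x_{r+1}=x_r+\tau_r(B_r-a_r),\qquad z_{r+1}=z_r+\ell_r,\qquad \ell_r=\tau_ru_r.$$

Since $B_r-b_r=-p_r-q_r$, telescoping gives $x_r-y_r=2b_0-B_r-\tilde b_r$. Hence $|x_r-y_r|\le2$ and $|x_r|\le3X$.

*Interpolation.* Let $k_r=p_r/u_r$. By (13) and the bounds on $u_{r+1}/u_r$,

$$|k_r|\le u_r,\qquad B_{r+1}-B_r=k_r\ell_r,\qquad |k_{r+1}-k_r|\le3\ell_r.$$

For $t\in[0,1]$, define

$$B(z_r+t\ell_r)=B_r+k_r\ell_rt+(k_{r+1}-k_r)\ell_r(t^3-t^2).$$

Then $B(z_r)=B_r$, $B'(z_r)=k_r$, and $B'$ is $12$-Lipschitz. Outside $[0,z_R]$, let $B'$ decay linearly to zero over a unit interval and then remain zero. The functions $B$ and $B'$ are bounded and Lipschitz on $\mathbb R$, with absolute constants.

Next put $m_r=k_rx_r-u_r$. We have

$$|m_{r+1}-m_r|\le|k_{r+1}-k_r|\,|x_{r+1}|+|k_r|\tau_r+|u_{r+1}-u_r|\le11X\ell_r.$$

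Let $W(0)=0$. Let $W'$ interpolate the values $m_r$ linearly between the points $z_r$, and be constant outside $[0,z_R]$. Then $W'$ is bounded and $11X$-Lipschitz.

Set $f_0(x,z)=W(z)-B(z)x$ and $g_0(x,z)=x$. By construction,

$$\nabla(f_0+a_rg_0)(x_r,z_r)=(a_r-B_r,\,-u_r).$$

The iterates are therefore exactly $(x_r,z_r)$. Since $\tau_ru_r^2\ge|B_{r+1}-B_r|$, the left side of (10) is at least the minimized expression evaluated at $(B_r)$. This proves (10) for $f_0$ and $g_0$.

*A lower bound along the trajectory.* We use $X\tau_s\le1$, $|x_s-y_{s+1}|\le3$ and $|B_{s+1}-B_s|\le\tau_su_s^2$. They give

$$\begin{aligned}W(z_{s+1})-W(z_s)&\ge\ell_sm_s-\tfrac{11}2X\ell_s^2\\&\ge x_s(B_{s+1}-B_s)-7\tau_su_s^2\\&\ge y_{s+1}(B_{s+1}-B_s)-10\tau_su_s^2.\end{aligned}$$

Let $d_s=B_s-b_s$. Then $d_0=0$ and $|d_s|\le\min\{1,u_s^2\}$. By (11) and summation by parts,

$$\sum_{s<r}y_{s+1}(B_{s+1}-B_s)=XV_r+y_rd_r-\sum_{s<r}(y_{s+1}-y_s)d_s\ge XV_r-X-U_r.$$

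Since $X=11\cdot14$, inequality (12) now gives

$$W(z_r)\ge XV_r-X-11U_r\ge-2X.$$

Consequently $f_0(x_r,z_r)\ge-5X$ for every $r$.

*Truncation.* Fix a smooth compactly supported function $\chi$ that equals the identity on $[-4X,4X]$. Fix a smooth function $\phi$ that equals the identity on $[-6X,\infty)$ and is constant on $(-\infty,-7X]$. Define

$$f(x,z)=\phi\big(W(z)-B(z)\chi(x)\big),\qquad g(x,z)=\chi(x).$$

These functions agree with $f_0$ and $g_0$ near every iterate, so (10) is preserved. The argument of $\phi$ has a bounded Lipschitz gradient, and $\phi'$ and $\phi''$ are bounded. All the stated bounds therefore hold with an absolute constant $A$. ∎

Let $\mathcal C$ be the class of loss families that satisfy Assumptions IV.1 and IV.3 and have $|F_i-F_j|\le D$ for all $i,j$. We assume $0<\zeta\le\min\{G,\sqrt{LD}\}$. This loses only a constant, since by (4) every such family has heterogeneity at most $\min\{G,\sqrt{8LD}\}$.

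**Theorem V.1** (Pathwise optimality). Fix any deterministic weights $\bar\alpha^r=\bar\alpha_*^r\in\mathcal W$ and any steps $0<h_r\le1/(2L)$. Define

$$\mathcal J=\max_{i\in\mathcal B}\ \min_{b\in\mathbb R^R}\Big\{\zeta^2\sum_{r<R}h_r(\bar\alpha_i^r-b_r)^2+D\sum_{r=1}^{R-1}|b_r-b_{r-1}|\Big\}.$$

Then $\mathcal K\le n^2\mathcal J$ for every family in $\mathcal C$. Moreover, for absolute constants $c,C>0$,

$$\frac{c\,\mathcal J}H\le\sup_{\mathcal C}\mathrm{Err}\le\frac{C(D+n^2\mathcal J)}H.$$

The lower bound holds already in dimension two.

*Proof.*

*Upper bound.* Collect the minimizers for the $n$ coordinates into vectors $b^r$. Let $\beta^r$ be the Euclidean projection of $b^r$ onto $\mathcal W$, and put $\beta^R=\beta^{R-1}$. Projection is nonexpansive, and $|w|_F\le D\|w\|_1$ on $\mathcal C$. With (3), this gives

$$|\bar\alpha^r-\beta^r|_\nabla^2\le n\zeta^2\|\bar\alpha^r-b^r\|_2^2,\qquad |\beta^r-\beta^{r-1}|_F\le\sqrt n\,D\|b^r-b^{r-1}\|_1.$$

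The martingale increments vanish, so $\mathcal K\le n^2\mathcal J$. The proof of (7) does not use how the weights are generated. We may therefore apply it with $N_r=P_r=\mathcal V=0$.

*Lower bound.* Let $i$ attain the maximum in $\mathcal J$. Apply Lemma V.1 with

$$a_r=\bar\alpha_i^r,\qquad \tau_r=\frac{h_r\zeta^2}{2AD}\le\frac1{4A}\le\frac1X.$$

Define

$$F_i(\theta)=\frac D{2A}(f+g)\Big(\frac{\zeta\theta}D\Big),\qquad F_j(\theta)=\frac D{2A}f\Big(\frac{\zeta\theta}D\Big)\quad(j\ne i).$$

These losses have smoothness at most $\zeta^2/D\le L$ and gradient norms at most $\zeta\le G$. They vanish at zero, are at least $-D$, and differ by at most $D$. Hence they belong to $\mathcal C$.

The rescaled FedFG iterates $\zeta\theta^r/D$ are those of the lemma. Multiplying (10) by $D/(2A)$ yields $H\cdot\mathrm{Err}\ge\mathcal J/(4A^2)$. ∎

**Remark V.1** (A criterion for convergence). In this setting, fix the problem constants and let $H\to\infty$. The worst-case error tends to zero if and only if $\mathcal J/H\to0$. The condition $\Delta_{0:R}/H\to0$ required by (1) is not necessary, as Table I shows.

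### B. Tightness of the Probe Floor

**Proposition V.1.** There is a two-client instance satisfying Assumptions IV.1–IV.5, with $L=G=1$ and constant population weights, such that for every $S$ and every schedule with $H\to\infty$,

$$\liminf_{R\to\infty}\mathrm{Err}\ge(32S)^{-2}.$$

*Proof.* Let $\psi(0)=0$ and $\psi'(x)=\max\{-1,\min\{1,x\}\}$. Take $F_1(\theta)=\psi(\theta-1)$ and $F_2(\theta)=\psi(\theta)$. Client 1 classifies every probe correctly. Client 2 does so independently with probability $1/2$.

The population weight of client 1 is $2/3$, and its empirical weight is $1/(1+\hat s_2)$. The function $1/(1+x)$ has second derivative at least $1/4$ on $[0,1]$. Thus

$$\mathbb E\bar\alpha_1^r-\frac23\ge\frac18\operatorname{Var}(\hat s_2)=\frac1{32S}.$$

The iterates stay in $[0,1]$ and satisfy $\theta^{r+1}=(1-h_r)\theta^r+h_r\bar\alpha_1^r$. Since $H\to\infty$, their mean converges to $\mathbb E\bar\alpha_1^0$. The population gradient is $\theta^r-2/3$, so Jensen's inequality proves the claim. ∎

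In particular, Assumption IV.6 cannot simply be dropped from Theorem IV.2.

## VI. CONCLUSION

The error that drifting weights cause in FedFG is governed by a total-variation denoising energy, which can be polynomially smaller than the total variation used in [1]. Finite probe batches cause a floor of order $S^{-2}$ in general. When benign predictions are stable, neither the drift nor the probes leave a floor.

The pathwise lower bound concerns the FedFG iteration with one local step and deterministic weights, and it matches the upper bound only up to a factor $n^2$. Extending it to several local steps and finding the sharp dependence on $n$ remain open. As in [1], we take the verification failure probability as given, although it may itself depend on $S$, and we do not model the training of the private extractors.

## REFERENCES

[1] R. Wang, R. Pan, and Z. Yao, "FedFG: Privacy-preserving and robust federated learning via flow-matching generation," arXiv:2603.27986, 2026.

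[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[5] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[6] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," *ICLR*, 2022.

[7] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337, 2025.

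[8] B. Ruan, X. Wang, and Y.-F. Liu, "Byzantine-robust distributed SGD: A unified analysis and tight error bounds," arXiv:2604.10179, 2026.

[9] A. Nakai-Kasai and T. Wadayama, "Deep unfolding-based weighted averaging for federated learning in heterogeneous environments," arXiv:2212.12191.

[10] M. Kundroo, T. Singh, and T. Kim, "FedLBW: A loss-based weighting strategy for federated learning on non-IID data in wireless networks," arXiv:2608.07007, 2026.

[11] E. Hazan, K. Singh, and C. Zhang, "Efficient regret minimization in non-convex games," *ICML*, 2017.

[12] Z. Guan, Y. Zhou, and Y. Liang, "On the hardness of online nonconvex optimization with single oracle feedback," *ICLR*, 2024.

[13] L. I. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms," *Physica D*, 1992.

[14] E. Mammen and S. van de Geer, "Locally adaptive regression splines," *Ann. Statist.*, 1997.

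[15] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[16] D. L. Fisk, "Quasi-martingales," *Trans. Amer. Math. Soc.*, 1965.

[17] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM J. Optim.*, 2010.

[18] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart, "Importance sampling: Intrinsic dimension and computational cost," *Statist. Sci.*, 2017.

[19] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.
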